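# On the Ruin of an Insurer Who Charges the Empirical PH-Transform Premium

Claude

*Autonomous unpublished manuscript*

**Abstract:** An insurer who does not know the claim distribution may charge, in each period, the empirical PH-transform premium of the claims seen so far. For non-degenerate i.i.d. claims we give a series test, free of moment and regularity assumptions, which decides whether ruin is certain or its probability tends to zero as the capital grows. The test extends to all continuous concave distortions other than the identity. The PH-transform premium passes it for every regularly varying tail of negative index, even when the mean is infinite, and for these tails we find the exact asymptotics of the ruin probability.

**Keywords:** Insurance premium, Right tail deviation, Ruin probability, Infinite mean, Empirical processes.

## 1 Introduction and main results

Let $X,X_1,X_2,\dots$ be i.i.d. non-negative, non-degenerate random variables (r.v.'s) with distribution function (d.f.) $F$, and put $S=1-F$. Throughout, a *distortion* is a continuous, nondecreasing, concave function $g$ on $[0,1]$ with $g(0)=0$ and $g(1)=1$, other than the identity. Wang [1], [2] introduced the premium
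$$H=\int_0^\infty g(S(x))\,dx .$$
The choice $g(t)=t^\alpha$, $0<\alpha<1$, gives the PH-transform premium. When $H<\infty$, the risk loading $D=H-EX$ is positive; in the PH case it is called the right tail deviation. With $F_n$ the empirical d.f. of $X_1,\dots,X_n$ and $S_n=1-F_n$, the empirical premium is
$$H_n=\int_0^\infty g(S_n(x))\,dx,\qquad H_0=0. \tag{1.1}$$
For the PH-transform, Cheng, Wang and Yang [3] proved that $H_n$ and the empirical loading are strongly consistent if $X$ has a moment of order greater than $1/\alpha$, and asymptotically normal under a further condition.

The premium $H_n$ can be charged whether or not such conditions hold, and it never exceeds the largest claim observed. This suggests a different question: *does an insurer who actually charges it stay solvent?* Suppose that in period $n$ the insurer receives $H_{n-1}$ and pays $X_n$. Put
$$\Pi_n=\sum_{k=0}^{n-1}H_k,\qquad T_n=\sum_{k=1}^nX_k,\qquad \psi(u)=P\{T_n>u+\Pi_n\text{ for some }n\ge1\}, \tag{1.2}$$
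so that $\psi(u)$ is the ruin probability with initial capital $u\ge0$.

Ruin under premiums adapted to past claims was studied by Asmussen [4] for loaded averages, by Trufin and Loisel [5] for Bühlmann premiums, and by Asmussen, Constantinescu and Thøgersen [6] in a Bayesian model. Those rules rest on an estimate of a finite mean. Santhanam and Anantharam [7] allowed arbitrary premiums and characterized the classes of laws on the natural numbers for which some rule makes the ruin probability uniformly small. To our knowledge, the problem has not been treated for the rule (1.1).

Let $F^{\leftarrow}$ be the left continuous inverse of $F$. Put $q_1=0$, $q_n=F^{\leftarrow}(1-1/n)$ for $n\ge2$, and
$$b_n=n\int_0^{q_n}g(S(x))\,dx,\qquad \Lambda(u)=\sum_{n\ge1}S(u+b_n). \tag{1.3}$$
Our first result answers the question for every $F$ and $g$.

**Theorem 1** (i) If
$$\sum_{n\ge1}S(b_n)<\infty, \tag{1.4}$$
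then $\Pi_n-T_n\to\infty$ a.s., and $\psi(u)\to0$ as $u\to\infty$. If in addition $H=\infty$, then $T_n/\Pi_n\to0$ a.s.

(ii) If (1.4) fails, then $\limsup_n X_n/\Pi_n=\infty$ a.s., and $\psi(u)=1$ for all $u\ge0$.

(iii) There is an absolute constant $c>0$ such that $\psi(u)\ge c\min\{1,\Lambda(u)\}$ for all $u\ge0$.

**Corollary of Theorem 1**

(a) If $EX<\infty$, then (1.4) holds. The converse is true when $g'(0+)<\infty$.

(b) Let $g(t)=t^\alpha$. If $S>0$ everywhere and $\limsup_{x\to\infty}S(\lambda x)/S(x)<1$ for some $\lambda>1$, then (1.4) holds.

(c) Let $S(x)=\exp(-a\sqrt{\log x\,\log\log x})$ for large $x$, where $a>0$. For $g(t)=t^\alpha$, (1.4) holds if and only if $a^2(1-\alpha)>1$. If $a\le1$, it fails for every $g$.

(d) For every function $\phi:[0,\infty)\to[0,\infty)$ with $\liminf_{x\to\infty}\phi(x)/x=0$, there is a discrete $X$ with $E\phi(X)<\infty$ for which (1.4) fails for every $g$.

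Since $H_n\ge T_n/n$, part (a) and Theorem 1(ii) show that every fixed multiple of the sample mean leads to certain ruin when $EX=\infty$. By (b), the empirical PH-transform premium avoids certain ruin for all Pareto tails. Informally, a claim of size $x$ in period $n$ guarantees premiums of order $xn^{1-\alpha}$ over the next $n$ periods, whereas the sample mean guarantees only order $x$. Theorem 1 is a counterpart, for nonlinear statistics of the past, of the results of Kesten [8] and Erickson [9] on random walks without a mean. We borrow from [9] the idea of counting large jumps by means of a renewal function.

We turn to the size of $\psi(u)$. A positive tail $S$ is *dominatedly varying* if $\limsup_{x\to\infty}S(x/2)/S(x)<\infty$. It is *consistently varying* if $\lim_{s\uparrow1}\limsup_{x\to\infty}S(sx)/S(x)=1$. Regularly varying tails, including slowly varying ones, have both properties.

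**Theorem 2** (i) If $H<\infty$ and $\min\{1,\int_u^\infty S(x)dx\}$ is a subexponential tail, then as $u\to\infty$,
$$\psi(u)\sim\frac1D\int_u^\infty S(x)\,dx. \tag{1.5}$$

(ii) Suppose that $H=\infty$ and that (1.4) holds. If $S$ is dominatedly varying, then $\psi(u)\asymp\Lambda(u)$ as $u\to\infty$. If $S$ is consistently varying, then
$$\psi(u)\sim M(u):=\sum_{n\ge1}ES(u+\Pi_n). \tag{1.6}$$

Formula (1.5) is the one given by Veraverbeke's theorem [10] for an insurer who knows $F$ and charges $H$. In that case estimation costs nothing to first order. In case (ii) there is no finite premium $H$ to compare with, and new exponents appear.

To state them, let $\gamma>0$, and let $\mathcal N(t,x)$ be the number of points in $(0,t]\times(x,\infty)$ of a Poisson process with intensity $dt\,\gamma x^{-\gamma-1}dx$. Put $Y=1$ if $\alpha\gamma=1$, and
$$Y=(1-\alpha\gamma)\int_0^1\!\!\int_0^\infty\Big(\frac{\mathcal N(t,x)}t\Big)^\alpha dx\,dt\qquad\text{if }\alpha\gamma<1 .$$
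Also define
$$\nu(x)=\#\{n\ge1:b_n<x\}.$$

**Theorem 3** Let $g(t)=t^\alpha$, and let $S$ be regularly varying with index $-\gamma$, where $0<\gamma\le1/\alpha$. Suppose $H=\infty$, which is automatic if $\gamma<1/\alpha$. Put $\beta=\gamma/(1+\gamma(1-\alpha))$. Then $\nu$ is regularly varying with index $\beta$, $0<EY^{-\beta}<\infty$, and as $u\to\infty$,
$$\psi(u)\sim EY^{-\beta}\,\frac{\Gamma(1+\beta)\Gamma(\gamma-\beta)}{\Gamma(\gamma)}\,\nu(u)S(u). \tag{1.7}$$
In particular, $\psi$ is regularly varying with index $-\gamma^2(1-\alpha)/(1+\gamma(1-\alpha))$.

For the PH-transform, Theorems 2(i) and 3 together cover every regularly varying tail of negative index. For example, if $\alpha=1/2$ and $S(x)=1/(1+x)$, then $EX=\infty$ and $\psi(u)\sim Cu^{-1/3}$. We do not study the rate of decay of $\psi$ for light tails.

Section 2 contains some lemmas on the accumulated premium. Theorem 1 and its corollary are proved in Section 3, Theorem 2 in Section 4, and Theorem 3 in Section 5.

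## 2 Some lemmas on the accumulated premium

For a finite set $I$ of indices, let $G(I)$ be $|I|$ times the empirical premium of $\{X_i:i\in I\}$, with $G(\emptyset)=0$. Write $G_n=G(\{1,\dots,n\})=nH_n$.

**Lemma 1** (a) $G(I\cup J)\ge G(I)+G(J)$ for disjoint $I,J$. In particular $G(I)$ increases with $I$.

(b) $\Pi_n\ge\frac12G_{\lfloor n/2\rfloor}$ for $n\ge1$.

(c) For each $h<H$ there is $c_h>0$ such that $P\{H_n\le h\}\le2e^{-c_hn}$ for all $n$. Hence $\liminf_n H_n\ge H$ a.s.

**Proof** The empirical tail of $I\cup J$ is the weighted average of those of $I$ and $J$, so (a) follows from concavity. For (b), note that $H_k\ge G_{\lfloor n/2\rfloor}/n$ for $\lfloor n/2\rfloor\le k<n$.

For (c), use monotone convergence to choose $\eta>0$ with $\int_0^\infty g((S-\eta)_+)dx>h$. Then $H_n\le h$ implies $\sup|S_n-S|>\eta$. By the Dvoretzky–Kiefer–Wolfowitz inequality [11], this has probability at most $2e^{-2n\eta^2}$. ∎

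Note that $0\le x<q_n$ if and only if $x\ge0$ and $S(x)>1/n$, and that $b_n/n\uparrow H>0$. Thus $1\le\nu(x)<\infty$ for $x>0$, while $\nu(x)=0$ for $x\le0$. If $x>0$ and $n=\nu(x)+1$, then $b_{kn}\ge kb_n\ge kx$ for integers $k\ge1$, so that $\nu(kx)\le2k\nu(x)$. Therefore
$$\nu(\lambda x)\le4\lambda\,\nu(x),\qquad\lambda\ge1,\ x\in\mathbb R. \tag{2.1}$$
Define the passage time $\tau(x)=\#\{n\ge0:G_n<x\}$. We write $\|\cdot\|_r$ for the $L^r$ norm. In the rest of this section $C$ and $c$ are absolute positive constants, and $C_r$ depends only on $r$.

**Lemma 2** For all $r\ge1$, $x\in\mathbb R$ and $n\ge1$,
$$\|\tau(x)\|_r\le C_r\nu(x), \tag{2.2}$$
$$P\{\Pi_n\le2b_n\}\ge1/8. \tag{2.3}$$

**Proof** For (2.2) we may take $x>0$. Let $m=\nu(x)+1$, so that $b_m\ge x$. For $0\le y<q_m$, Chebyshev's inequality gives
$$P\{S_{16m}(y)<S(y)/2\}\le\frac4{16mS(y)}\le\frac14 .$$
Give $[0,q_m)$ the measure $g(S(y))dy$, whose total mass is $b_m/m$. By Fubini's theorem and Markov's inequality, with probability at least $1/2$ the set where $S_{16m}\ge S/2$ carries at least half of this mass. Since $g(S/2)\ge g(S)/2$, on that event
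$$G_{16m}\ge16m\cdot\frac{b_m}{4m}\ge x.$$
Applying Lemma 1(a) to $k$ independent blocks of length $16m$, we obtain $P\{\tau(x)>32k\nu(x)\}\le2^{-k}$. This proves (2.2).

Inequality (2.3) is trivial for $n=1$. For $n\ge2$, the event $B=\{\max_{i\le n}X_i\le q_n\}$ has probability at least $(1-1/n)^n\ge1/4$. Given $B$, each of $X_1,\dots,X_n$ has tail at most $S\cdot I_{[0,q_n)}$. Jensen's inequality gives $E[H_k\mid B]\le b_n/n$ for $k<n$. Thus $E[\Pi_n\mid B]\le b_n$, and (2.3) follows from Markov's inequality. ∎

For a non-negative r.v. $V$ with tail $S_V$, and for $u\ge0$, put
$$\Lambda_V(u)=\sum_{n\ge1}S_V(u+b_n)=E\nu(V-u),$$
$$M_V(u)=\sum_{n\ge1}ES_V(u+\Pi_n),\qquad \Xi_V(u)=\sum_{k\ge0}S_V(u+G_k/2).$$
Thus $\Lambda_X=\Lambda$ and $M_X=M$.

**Lemma 3** For all $r\ge1$ and $u\ge0$,
$$\|\Xi_V(u)\|_r\le C_r\Lambda_V(u),\qquad c\Lambda_V(u)\le M_V(u)\le C\Lambda_V(u).$$

**Proof** We have $\Xi_V(u)=\int\tau(2(v-u))\,P\{V\in dv\}$. The first bound now follows from Minkowski's inequality, (2.2) and (2.1). By Lemma 1(b), $M_V(u)\le2E\Xi_V(u)$. Finally, by (2.3) and (2.1),
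$$M_V(u)\ge\frac18\sum_{n\ge1}S_V(u+2b_n)=\frac18E\nu\Big(\frac{V-u}2\Big)\ge\frac1{64}\Lambda_V(u).\qquad∎$$

**Lemma 4** Let $f$ be a non-negative Borel function, $V=f(X)$ and $V_n=f(X_n)$. For $u\ge0$ put $B_n=\{V_n>u+\frac12G_{\lfloor n/8\rfloor}\}$. Then
$$\sum_{m<n}P(B_m\cap B_n)\le C\Lambda_V(u)^2, \tag{2.4}$$
$$P\{V_n>u+\Pi_n\text{ for some }n\}\ge c\min\{1,\Lambda_V(u)\}. \tag{2.5}$$

**Proof** Put $k(n)=(\lfloor n/8\rfloor-1)_+$ and fix $m<n$. Delete $X_m$ and $X_n$ from the sequence, and let $(G'_k)$ be the analogue of $(G_k)$ for the remaining terms. It has the same law as $(G_k)$ and is independent of $(X_m,X_n)$. At most one index not exceeding $\lfloor n/8\rfloor$ has been deleted, so Lemma 1(a) gives $G_{\lfloor j/8\rfloor}\ge G'_{k(j)}$ for $j=m,n$. Hence
$$P(B_m\cap B_n)\le E\big[S_V(u+G_{k(m)}/2)\,S_V(u+G_{k(n)}/2)\big].$$
The function $k(\cdot)$ takes each value at most 15 times. The sum in (2.4) is therefore at most $225\,E\Xi_V(u)^2$, and Lemma 3 applies.

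In proving (2.5) we may assume $0<\Lambda_V(u)<\infty$. Indeed, if $\Lambda_V(u)=\infty$, replace $V$ by $V\wedge K$ and let $K\to\infty$. Let $J$ be the number of the events $\{V_n>u+\Pi_n\}$ that occur. Since $\Pi_n$ depends only on $X_1,\dots,X_{n-1}$, we have $EJ=M_V(u)$. The $n$th event is contained in $B_n$ by Lemma 1, so
$$EJ^2\le M_V(u)+C\Lambda_V(u)^2.$$
Now use $P\{J>0\}\ge(EJ)^2/EJ^2$ and Lemma 3. ∎

**Lemma 5** If $H=\infty$ and (1.4) holds, then $g(t)/t\to\infty$ as $t\downarrow0$.

**Proof** Otherwise $g(t)\le Lt$ for some $L\ge1$, and so $EX=\infty$. Put $m(x)=E(X\wedge x)$ for $x>0$. If $n<x/(Lm(x))$, then $S(x)\le m(x)/x<1/n$. Hence $q_n\le x$ and $b_n\le nLm(x)<x$. It follows that $2\nu(x)\ge\nu(x)+1\ge x/(Lm(x))$.

Both $m(y)$ and $y/m(y)$ are nondecreasing, so $y/m(y)\ge(y\wedge x)/m(x)$ for all $x,y>0$. For every $z>0$ we get
$$2L\,E[\nu(X);X>z]\ge\frac{m(x)-z}{m(x)}\longrightarrow1\qquad(x\to\infty).$$
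This contradicts $E\nu(X)=\Lambda(0)<\infty$. ∎

## 3 Proof of Theorem 1 and its corollary

Part (iii) is (2.5) with $V=X$.

For (ii), suppose that $E\nu(X)=\infty$, and let $0<\varepsilon\le1$. By (2.1), $E\nu(\varepsilon X-u)=\infty$ for every $u$. Applying (2.5) to $V=\varepsilon X$ and letting $u\to\infty$, we obtain
$$P\{\sup_n(\varepsilon X_n-\Pi_n)=\infty\}\ge c .$$
A permutation of $X_1,\dots,X_m$ changes all the $\Pi_n$ with $n>m$ by the same finite amount, so it leaves this event unchanged. By the Hewitt–Savage zero–one law, the event has probability one. As $\varepsilon$ is arbitrary, (ii) follows.

For (i), if $H<\infty$, then Lemma 1(c) and the strong law give $\liminf_n(\Pi_n-T_n)/n\ge D>0$ a.s. If $H=\infty$, there may be no mean at which to center the claims. We instead center each block of claims by the preceding block. The following construction will be used again in Section 4.

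Fix $u>0$ and $0<\varepsilon\le1$. Call the index $i$ *large* if $X_i>\varepsilon(u+G_{\lfloor i/8\rfloor})$. Let $R_N$ be the sum of $X_i$ over the large indices $i\le N$. For $n\in\mathbb D:=\{1,2,4,\dots\}$ put
$$y_n=u+G_n,\qquad Z_n=\sum_{2n<i\le8n}(X_i\wedge\varepsilon y_n)-6\sum_{n<i\le2n}(X_i\wedge\varepsilon y_n).$$
If $i\le8n$ is not large, then $X_i\le\varepsilon y_n$. Together with Lemma 1(b), this gives
$$T_N\le7T_{2n}+Z_n+R_N,\qquad G_{2n}\le2\Pi_N\qquad(4n\le N<8n). \tag{3.1}$$
For $0<\eta<1$ let $Q_k=F_k^{\leftarrow}(1-\eta)$. Split the integral $T_k=k\int_0^\infty S_k\,dx$ at $Q_k$. Since $t/g(t)$ is nondecreasing,
$$T_k\le kQ_k+\frac\eta{g(\eta)}G_k. \tag{3.2}$$

Let $w(y)=E\min\{1,X^2/y^2\}$. Given $X_1,\dots,X_n$, the r.v. $Z_n$ has mean zero, and
$$\operatorname{Var}(Z_n\mid X_1,\dots,X_n)\le42\,n\,y_n^2\,w(y_n). \tag{3.3}$$
The function $w$ is the tail of $V=X/\zeta$, where $\zeta$ is independent of $X$ and has density $2s$ on $(0,1)$. By (2.1),
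$$\Lambda_V(u)=\int_0^12s\,E\nu\Big(\frac{X-su}s\Big)ds\le8\int_0^1\Lambda(su)\,ds.$$
Monotonicity gives $\sum_{n\in\mathbb D}nw(y_n)\le2\sum_{k\ge1}w(u+G_k)\le2\Xi_V(u)$. Hence, by Lemma 3,
$$\Big\|\sum_{n\in\mathbb D}nw(y_n)\Big\|_r\le C_r\int_0^1\Lambda(su)\,ds\le C_r\Lambda(0). \tag{3.4}$$

Now assume $H=\infty$ and (1.4), and take $u=\varepsilon=1$. The expected number of large indices is at most $8E\Xi_X(1)<\infty$, so $\sup_NR_N<\infty$ a.s. By (3.3), (3.4) and Chebyshev's inequality, $\sum_{n\in\mathbb D}P\{|Z_n|>\delta y_n\}<\infty$ for each $\delta>0$. Thus $Z_n/y_n\to0$ a.s. along $\mathbb D$. Moreover, $(Q_k)$ is a.s. bounded by the strong law, and $G_k/k\to\infty$ a.s. by Lemma 1(c). Therefore (3.1) and (3.2) yield
$$\limsup_{N\to\infty}T_N/\Pi_N\le14\,\eta/g(\eta)\quad a.s.$$
Letting $\eta\downarrow0$ and using Lemma 5, we get $T_N/\Pi_N\to0$ a.s. Since $\Pi_N\to\infty$, also $\Pi_N-T_N\to\infty$ a.s.

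In both cases $\sup_n(T_n-\Pi_n)<\infty$ a.s., so $\psi(u)\to0$. This completes the proof of Theorem 1. ∎

**Proof of the Corollary** (a) Since $b_n/n\uparrow H>0$, the condition $EX<\infty$ implies (1.4). The converse follows from Lemma 5, because $EX=\infty$ implies $H=\infty$.

(b) Iterating the hypothesis, we find $C,p>0$ such that $S(zx)\le Cz^{-p}S(x)$ for $z\ge1$ and large $x$. Now $b_n\ge n^{1-\alpha}q_n$, $q_n\to\infty$ and $S(q_n)\le1/n$. Hence $S(b_n)=O(n^{-1-p(1-\alpha)})$.

(c) Put $\varphi(l)=a\sqrt{l\log l}$. For large $n$ let $l=\log q_n$ and $k=\log n=\varphi(l)$. The tail $S$ is slowly varying, so Karamata's theorem [12] gives $b_n\sim n^{1-\alpha}q_n$. Thus $\log b_n=l+(1-\alpha)k+o(1)$. We have
$$\varphi'(l)=\frac{a^2(1+\log l)}{2k},\qquad\log l=2\log k-\log\log k+O(1),$$
and $k^2\sup_{[l,l+k]}|\varphi''|=O(k^3/l^2)=o(1)$. Taylor's formula therefore gives
$$S(b_n)\asymp\frac1n\Big(\frac{\sqrt{\log\log n}}{\log n}\Big)^{a^2(1-\alpha)},$$
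which is summable exactly when $a^2(1-\alpha)>1$. For any $g$ we have $b_n\le nq_n$. The same calculation with $\alpha=0$ shows that $\sum_nS(nq_n)=\infty$ when $a\le1$.

(d) Put $x_0=p_0=1$. Choose $x_k$ recursively so that $p_k:=x_{k-1}/x_k\le p_{k-1}/2$ and $p_k\phi(x_k)\le2^{-k}$. Let $P\{X=x_k\}=p_k$ for $k\ge1$, and put the remaining mass at $x_0$. Then $E\phi(X)<\infty$ and $S(x_{k-1})\le2p_k$. For $n\le1/(2p_k)$ we have $b_n\le nq_n\le nx_{k-1}<x_k$. Hence $\nu(x_k)\ge1/(4p_k)$, and $\Lambda(0)=E\nu(X)=\infty$. ∎

## 4 Proof of Theorem 2

From now on, constants may depend on $F$, $g$ and the fixed parameters, but not on $u$.

**Proof of (i)** Write $\bar S(u)=\int_u^\infty S(x)dx$. Fix $h\in(EX,H)$ and put
$$W=\sup_{n\ge0}(T_n-nh),\qquad L=\#\{k\ge0:H_k\le h\}.$$
Under our hypothesis, Veraverbeke's theorem ([10]; see also [13], Chapter 5) states that
$$P\{W>u\}\sim\bar S(u)/(h-EX).$$
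Subexponential tails are long, that is, $\bar S(u+y)\sim\bar S(u)$ for fixed $y$. So the tail of $W$ is long, and by iteration, for every $\theta>0$,
$$P\{W>u-y\}\le C_\theta e^{\theta y}P\{W>u\},\qquad u,y\ge0. \tag{4.1}$$
By Lemma 1(c), $P\{L\ge l\}\le\sum_{k\ge l-1}P\{H_k\le h\}\le Ce^{-c_hl}$.

Since $\Pi_n\ge h(n-L)$, ruin implies $W+hL>u$. Now $W$ is nondecreasing and $L$ is nonincreasing in every $X_i$. By Harris' inequality, an increasing and a decreasing event of independent r.v.'s are negatively correlated. (See [14], Chapter 2; martingale convergence extends this to infinite sequences.) Hence, for every integer $l_0\ge1$,
$$\psi(u)\le P\{W>u-hl_0\}+\sum_{l>l_0}P\{W>u-hl\}\,P\{L\ge l\}.$$
Use (4.1) with $\theta h<c_h$. Letting $u\to\infty$, $l_0\to\infty$ and $h\uparrow H$ in this order, we get $\limsup_u\psi(u)/\bar S(u)\le1/D$.

The lower bound follows the usual argument for random walks [13]. Jensen's inequality gives $EH_k\le H$, so $E|H_k-H|\le2E(H-H_k)_+\to0$ by Lemma 1(c). Therefore $(\Pi_n-T_{n-1})/n\to D$ in probability. Given $\delta>0$, choose $n_1$ so that
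$$P\{\Pi_n-T_{n-1}\le n(D+\delta)\}\ge1-\delta,\qquad n\ge n_1.$$
If this event occurs, there is no ruin before time $n$, and $X_n>u+n(D+\delta)$, then ruin first occurs at time $n$. The first two conditions are independent of $X_n$. Thus, for large $u$ and $\delta<1$,
$$\psi(u)\ge(1-\delta-\psi(u))\sum_{n\ge n_1}S(u+n(D+\delta))\ge\frac{1-\delta-\psi(u)}{D+\delta}\,\bar S(u+n_1(D+\delta)).$$
Letting $u\to\infty$ and then $\delta\downarrow0$ proves (1.5). ∎

**Proof of (ii)** Consistent variation implies dominated variation. Under the latter there are $A,d\ge1$ such that
$$S(sx)\le As^{-d}S(x),\qquad x\ge0,\ 0<s\le1. \tag{4.2}$$
By (1.4), $\Lambda(u)\to0$. By (4.2), $\Lambda(u)\ge S(u)\ge cu^{-d}$ for $u\ge1$, and $\Lambda(su)\le As^{-d}\Lambda(u)$. Splitting the following integral at $s=\Lambda(u)^{1/(d+1)}$, we obtain
$$\int_0^1\Lambda(su)\,ds=O\big(\Lambda(u)^{1/(d+1)}\big). \tag{4.3}$$
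Bonferroni's inequality for the events $\{X_n>u+\Pi_n\}$, together with (2.4), gives
$$\psi(u)\ge M(u)-C\Lambda(u)^2. \tag{4.4}$$

For the upper bound, fix $0<\delta<1/30$. By Lemma 5 choose $\eta\in(0,1)$ with $\eta/g(\eta)\le\delta$. Choose $K>0$ with $S(K)^{\eta/2}\le1/4$, and $n_0\in\mathbb D$ with $\eta n_0\ge4$. Put
$$r=\max\{d+2,n_0\},\qquad\varepsilon=\delta/(6r),$$
and use the construction of Section 3 with these $u,\varepsilon,\eta$. We show that each of four events has probability $o(\Lambda(u))$.

*$E_1$: there are at least two large indices.* Apply (2.4) to $V=X/\varepsilon$. By (4.2), $\Lambda_V(u)\le A\varepsilon^{-d}\Lambda(u)$, so $P(E_1)=O(\Lambda(u)^2)$.

*$E_2$: $kQ_k>Kk+\delta u$ for some $k\ge n_0$.* For a given $k$, this means that more than $\eta k$ of the first $k$ claims exceed $K+\delta u/k$. Its probability is at most
$$2^kS(K+\delta u/k)^{\eta k}\le2^kS(K)^{\eta k/2}S(\delta u/k)^2\le2^{-k}A^2(k/\delta)^{2d}S(u)^2.$$
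Hence $P(E_2)=O(\Lambda(u)^2)$.

*$E_3$: $Kk>\delta(u+G_k)$ for some $k$.* This requires $k>\delta u/K$ and $H_k<K/\delta$. Since $H=\infty$, Lemma 1(c) gives $P(E_3)=O(e^{-cu})$.

*$E_4$: $Z_n>\delta y_n$ for some $n\in\mathbb D$.* We use Bennett's inequality ([14], Chapter 2) in the following form. A sum of independent centered r.v.'s, each at most $b$, with total variance at most $v$, exceeds $t>0$ with probability at most $(ev/(bt))^{t/b}$.

Given $X_1,\dots,X_n$, the centered terms of $Z_n$ are at most $b=6\varepsilon y_n$. With $t=\delta y_n$ we have $t/b=r$, so (3.3) gives
$$P\{Z_n>\delta y_n\mid X_1,\dots,X_n\}\le\Big(\frac{7e}{\varepsilon\delta}\,nw(y_n)\Big)^r.$$
By (3.4) and (4.3),
$$P(E_4)\le C\,E\Big(\sum_{n\in\mathbb D}nw(y_n)\Big)^r=O\big(\Lambda(u)^{r/(d+1)}\big)=o(\Lambda(u)).$$

Suppose that none of these four events occurs. We claim that
$$T_N\le30\delta(u+\Pi_N)+R_N\qquad\text{for all }N\ge1. \tag{4.5}$$
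If $N<4n_0$, each $X_i$ whose index $i\le N$ is not large is at most $2\varepsilon(u+\Pi_N)$. Since $8n_0\varepsilon\le2\delta$, (4.5) holds. If $N\ge4n_0$, take $n\in\mathbb D$ with $4n\le N<8n$, so that $n\ge n_0$. By (3.2) and the failure of $E_2$ and $E_3$,
$$T_{2n}\le2nK+\delta u+\delta G_{2n}\le2\delta(u+G_{2n}).$$
Also $Z_n\le\delta(u+G_{2n})$, and (4.5) follows from (3.1).

If ruin now occurs at time $N$, then (4.5) and the failure of $E_1$ show that there is exactly one large index $m\le N$. It satisfies
$$X_m>(1-30\delta)(u+\Pi_N)\ge(1-30\delta)(u+\Pi_m).$$
Summing the probabilities of these events over $m$, we get
$$\psi(u)\le M(u)\,\sup_{x\ge u}\frac{S((1-30\delta)x)}{S(x)}+o(\Lambda(u)). \tag{4.6}$$
By Lemma 3, $M(u)\asymp\Lambda(u)$. Hence (4.2), (4.4) and (4.6) give $\psi(u)\asymp\Lambda(u)$. Under consistent variation, letting $u\to\infty$ and then $\delta\downarrow0$ gives (1.6). ∎

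## 5 Proof of Theorem 3

We use Karamata's theorem, Potter's bounds and the inversion theorem for regularly varying functions ([12], Chapter 1). The sequence $q_n$ is regularly varying with index $1/\gamma$, and $nS(q_nx)\to x^{-\gamma}$ for $x>0$. Put $\ell(x)=\int_0^xS^\alpha(y)dy$, so that $b_n=n\ell(q_n)$. If $\alpha\gamma<1$, then
$$b_n\sim n^{1-\alpha}q_n/(1-\alpha\gamma). \tag{5.1}$$
If $\alpha\gamma=1$, then $\ell$ is slowly varying and $n^{-\alpha}q_n=o(\ell(q_n))$.

In both cases $b_n$ is regularly varying with index $1-\alpha+1/\gamma=1/\beta$. Therefore $\nu$ is regularly varying with index $\beta$, and $b_{\nu(x)}\sim x$. As $\beta<\gamma$, (1.4) holds, and Theorem 2(ii) gives $\psi(u)\sim M(u)$. It remains to evaluate $M(u)$.

**Lemma 6** Under the assumptions of Theorem 3, $0<Y<\infty$ a.s. and $\Pi_n/b_n\xrightarrow{d}Y$.

**Proof** First let $\alpha\gamma<1$. With $\mathcal N_n(t,x)=\#\{i\le nt:X_i>q_nx\}$ we have
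$$\frac{\Pi_n}{n^{1-\alpha}q_n}=\int_{1/n}^1\int_0^\infty\Big(\frac{\mathcal N_n(t,x)}{\lfloor nt\rfloor/n}\Big)^\alpha dx\,dt. \tag{5.2}$$
Fix $z>0$. By Jensen's inequality, the part of (5.2) with $x\le z$ has expectation at most
$$\int_0^z(nS(q_nx))^\alpha dx\longrightarrow\frac{z^{1-\alpha\gamma}}{1-\alpha\gamma}.$$
The right side also bounds the expectation of the corresponding part of the double integral defining $Y$.

The part with $x>z$ depends only on the points $(i/n,X_i/q_n)$, $i\le n$, that lie above level $z$. Their number converges in law to a Poisson r.v. with mean $z^{-\gamma}$. Given their number, their times converge to independent uniform r.v.'s and their heights to independent Pareto r.v.'s, as for $\mathcal N$. By the Skorokhod representation, we may suppose that the number of these points is eventually constant and that the points converge a.s. Since $(\lfloor nt\rfloor/n)^{-\alpha}\le(t/2)^{-\alpha}$ for $t\ge1/n$, dominated convergence shows that this part tends to
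$$\int_0^1\!\!\int_z^\infty(\mathcal N(t,x)/t)^\alpha\,dx\,dt<\infty.$$
Letting $z\downarrow0$ and using (5.1) proves the convergence. These bounds also show that $Y<\infty$ a.s. Finally, $Y>0$ a.s. because the Poisson process has points with $t\le1/2$.

Now let $\alpha\gamma=1$, so that $\gamma>1$, and write $\ell_k=\ell(q_k)$. Since $S_k^\alpha\le k^{1-\alpha}S_k$, Jensen's inequality and Karamata's theorem give
$$EH_k\le\ell_k+k^{1-\alpha}\int_{q_k}^\infty S\,dx=\ell_k+O(k^{-\alpha}q_k)=(1+o(1))\ell_k.$$
On the other hand, $(S^\alpha-S_k^\alpha)_+\le S^{\alpha-1}|S-S_k|$. Hence, for $0<z<1$,
$$\begin{aligned}E(\ell_k-H_k)_+&\le\int_0^{q_k}\frac{S^\alpha}{\sqrt{kS}}\,dx\\&\le\frac{\ell_k}{\sqrt{kS(zq_k)}}+\ell_k-\ell(zq_k)=(z^{\gamma/2}+o(1))\ell_k .\end{aligned}$$
As $z$ is arbitrary, $E|H_k-\ell_k|=o(\ell_k)$. The sequence $\ell_k$ is slowly varying, so $\sum_{k<n}\ell_k\sim n\ell_n=b_n$. Thus $\Pi_n/b_n\to1$ in $L^1$. ∎

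Let $\sigma(x)=\#\{n\ge1:\Pi_n<x\}$. For $t>0$ and $n=\lceil t\nu(x)\rceil$ we have
$$\{\sigma(x)\ge t\nu(x)\}=\{\Pi_n<x\},\qquad b_n\sim t^{1/\beta}x\quad(x\to\infty).$$
Lemma 6 therefore gives $\sigma(x)/\nu(x)\xrightarrow{d}Y^{-\beta}$. By Lemma 1(b), $\sigma(x)\le2\tau(2x)$. So (2.1) and (2.2) show that $\sigma(x)/\nu(x)$, $x>0$, is bounded in $L^2$. It follows that $0<EY^{-\beta}<\infty$, and that $\bar\sigma(x):=E\sigma(x)$ satisfies
$$\bar\sigma(x)\le C\nu(x),\qquad\bar\sigma(x)\sim EY^{-\beta}\,\nu(x). \tag{5.3}$$

Let $\rho_u$ have the conditional law of $X/u$ given $X>u$. By Fubini's theorem,
$$\frac{M(u)}{\nu(u)S(u)}=E\,\frac{\bar\sigma(u(\rho_u-1))}{\nu(u)}. \tag{5.4}$$
As $u\to\infty$, $\rho_u$ converges in law to a r.v. with density $\gamma y^{-\gamma-1}$ on $(1,\infty)$. By (5.3), $\bar\sigma(uz)/\nu(u)\to EY^{-\beta}z^\beta$ locally uniformly in $z>0$.

Choose $\beta<\beta'<\gamma'<\gamma$. For large $u$, Potter's bounds show that the r.v. on the right of (5.4) is at most $C\rho_u^{\beta'}$, and that $P\{\rho_u>y\}\le Cy^{-\gamma'}$ for $y\ge1$. These r.v.'s are thus uniformly integrable, and (5.4) converges to
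$$EY^{-\beta}\int_1^\infty(y-1)^\beta\,\gamma y^{-\gamma-1}dy=EY^{-\beta}\,\frac{\Gamma(1+\beta)\Gamma(\gamma-\beta)}{\Gamma(\gamma)}.$$
This proves (1.7). The last assertion follows from $\gamma-\beta=\gamma^2(1-\alpha)/(1+\gamma(1-\alpha))$. ∎
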